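# A SQUARE-ROOT PRICE FOR CHOOSING THE TEMPERATURE OF A GIBBS CLASSIFIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized PAC-Bayesian bounds allow the inverse temperature $\lambda$ of a Gibbs classifier to be chosen from the data, with a guarantee whose remainder is a local complexity divided by $\lambda$. We replace this complexity with its square root, up to a logarithmic term, and we compare with the true risk of the best Gibbs estimator. The Gibbs estimators are built on $n$ of the $N$ i.i.d. observations, where $N/2\le n<N$, with $\lambda\le n$ and a prior independent of the data. No margin or entropy assumption is made.

For an even split, the result implies Audibert's inductive oracle inequality up to constants, and it can be better by a power of $N$. For such a split, we also prove that no estimator can improve the order of the remainder, provided that the failure probability $\epsilon$ is small and the complexity is larger than both $\log(\epsilon^{-1})$ and a universal constant.

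*Key words and phrases.* Gibbs classifiers, PAC-Bayesian bounds, localization, oracle inequalities, hold-out, lower bounds.

## 1. Setup and notations

Let $(X_i,Y_i)_{i=1}^N$ be independent pairs with unknown distribution $\mathbb P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. The model $\mathcal F$ is a measurable space of functions from $\mathcal X$ to $\mathcal Y$ such that $(f,x)\mapsto f(x)$ is measurable. It carries a prior distribution $\pi$ which does not depend on the data. The risk and the pseudo-distance are
$$R(f)\triangleq\mathbb P[Y\ne f(X)],\qquad \mathbb P_{f,g}\triangleq\mathbb P[f(X)\ne g(X)].$$

We write $\rho h$ for $\int h\,d\rho$, $\pi_h$ for the distribution with density $e^h/\pi e^h$ with respect to $\pi$, and $K$ for the Kullback-Leibler divergence. A randomized estimator is a data-dependent distribution $\hat\rho$ on classifiers, and its risk is $\hat\rho R$. The letters $c$ and $C$ stand for positive universal constants, not necessarily the same at each occurrence.

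We split the sample as $N=n+m$ with $1\le m\le n$, and set $\theta\triangleq n/m$. Let $r$ be the empirical risk on the first $n$ observations. Let $r'$ and $\bar{\mathbb P}'$ be the empirical risk and the empirical distribution on the last $m$. The Gibbs estimator, its population version and the local complexity are
$$\rho_\lambda\triangleq\pi_{-\lambda r},\qquad \nu_\lambda\triangleq\pi_{-\lambda R},\qquad \Psi(\lambda)\triangleq\log(\nu_\lambda\otimes\nu_\lambda)\exp\Big(\frac{5\lambda^2}{n}\mathbb P_{\cdot,\cdot}\Big).$$
The observable function $H(\lambda)\triangleq K(\rho_\lambda,\pi)$ satisfies $0\le H(\lambda)\le\lambda$. It is continuous and nondecreasing, since its derivative is $\lambda\operatorname{Var}_{\rho_\lambda}r$. The function $\lambda\mapsto\rho_\lambda r$ is nonincreasing.

Two classical inequalities will be used repeatedly. For any bounded measurable function $h$,
$$\rho h\le K(\rho,\nu)+\log\nu e^h. \tag{1.1}$$
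If $U_1,\dots,U_m$ are i.i.d., square integrable and at most $B\ge0$, then for any $x>0$, with probability at least $1-e^{-x}$,
$$\frac1m\sum_{i=1}^mU_i-\mathbb EU_1\le\sqrt{\frac{2x\,\mathbb EU_1^2}{m}}+\frac{Bx}{3m}. \tag{1.2}$$
This is Bernstein's inequality, in the form given in [2, (8.2)].

Section 2 reviews the known guarantees. Section 3 presents the algorithm, its guarantee and the lower bound. Section 4 treats comparisons made on the second sample, and Section 5 studies the path $\lambda\mapsto\rho_\lambda$. The proofs of the results of Section 3 are gathered in Section 6.

## 2. The different ways of choosing a temperature

### 2.1. Relative PAC-Bayesian bounds

Audibert [2, Theorem 3.6] selects, among the Gibbs estimators of the whole sample with inverse temperatures $\lambda_j=0.19\sqrt Ne^{j/2}$, an estimator whose risk is, with probability at least $1-\epsilon$, at most
$$\min_{1\le j\le\log N}\bigg\{\nu_{\lambda_{j-1}}R+\frac{\max_{0\le i\le j}\log(\nu_{\lambda_i}\otimes\nu_{\lambda_i})\exp\big(\frac{C\lambda_i^2}{N}\mathbb P_{\cdot,\cdot}\big)}{\lambda_j}+C\frac{\log[\log(eN)\epsilon^{-1}]}{\lambda_j}\bigg\}. \tag{2.1}$$
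Catoni [5, Chapter 2] developed this approach further and obtained rates that adapt to margin and parametric complexity assumptions. Related results for nested models rest on local Rademacher complexities [8, 1]. For the squared loss with bounded data, curvature removes the variance term and a fixed temperature suffices [9].

The bound (2.1) needs no assumption on $\mathbb P$. However, it adds up the cost of learning at a given temperature and the cost of finding that temperature. The whole complexity is charged even when the best Gibbs estimator does much better than its bound.

### 2.2. Hold-out

Minimizing $\rho_\lambda r'$ over a finite grid $\Lambda$ competes with the true risks $\rho_\lambda R$, up to a term of order $\sqrt{\log(|\Lambda|\epsilon^{-1})/m}$. Under a margin assumption, Blanchard and Massart [4] show that the hold-out achieves fast rates. Without one, it loses the localization of (2.1): a candidate at a useless temperature can be selected by chance (see Section 3.2).

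### 2.3. Ordered families

For ordered linear smoothers in Gaussian regression, Kneip [7] proved that the cost of selection scales with the square root of the oracle risk. Bellec and Yang [3] showed that aggregation removes this dependence. These results rely on linear estimators and a quadratic loss.

This paper establishes a square-root law for Gibbs classifiers with an arbitrary prior, and shows that here aggregation cannot improve it.

## 3. Classification using Gibbs estimators ordered by their entropy

### 3.1. The algorithm and its guarantee

We index the Gibbs estimators by their divergence from the prior. Consider the finite set
$$\mathcal A\triangleq\big\{a=(j_a,t_a):\ j_a\in\{0,\dots,6n\},\ t_a\in[0;j_a],\ (j_a-t_a)^3\in\{0,1,2,\dots\}\big\}.$$
We call $j_a$ the *level* of $a$. A given entropy is approximated more and more finely as the level rises above it. To each $a\in\mathcal A$ we attach
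$$\lambda_a\triangleq\max\{\lambda\in[0;n]:H(\lambda)\le t_a\},\qquad \ell_a(x,y)\triangleq\rho_{\lambda_a}\{f:f(x)\ne y\},$$
and the risks $R_a\triangleq\rho_{\lambda_a}R$ and $r'_a\triangleq\rho_{\lambda_a}r'$. Fix $\epsilon\in\,]0;1[$ and, for $a,b\in\mathcal A$, put
$$\left\{\begin{array}{lcl} w_{a,b}&\triangleq& j_a\vee j_b-t_a\wedge t_b\\[2pt] L_{a,b}&\triangleq&\log(\epsilon^{-1})+7\log(4+w_{a,b})\\[2pt] S(a,b)&\triangleq&\sqrt{\dfrac{2L_{a,b}\,\bar{\mathbb P}'(\ell_a-\ell_b)^2}{m}}+\dfrac{3L_{a,b}}{m}\\[6pt] \operatorname{pen}(a)&\triangleq&\max\limits_{b:\,j_b\le j_a}\big\{r'_a-r'_b+2S(a,b)\big\}.\end{array}\right.$$

**Algorithm 3.1.** *Let $\hat a$ minimize $r'_a+\operatorname{pen}(a)$ over $\mathcal A$. Return the Gibbs estimator $\hat\rho\triangleq\rho_{\lambda_{\hat a}}$.*

Here and below, ties in a finite set are broken according to a fixed order. Our main result is the following.

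**Theorem 3.1.** *Let $L(\lambda)\triangleq\log\{[\Psi(\lambda)+3\theta]\epsilon^{-1}\}$. With $\mathbb P^{\otimes N}$-probability at least $1-\epsilon$, for all $\lambda\in\,]0;n]$,*
$$\hat\rho R\le\min_{0\le\mu\le\lambda}\rho_\mu R+C\,\frac{\sqrt{\theta L(\lambda)\Psi(\lambda)}+\theta L(\lambda)}{\lambda}. \tag{3.1}$$

*Proof.* See Section 6.1. □

Bounding the true risk $\rho_\lambda R$ in the usual way leads back to a deterministic guarantee.

**Corollary 3.2.** *Let $N\ge2$ and $n=\lceil N/2\rceil$. With $\mathbb P^{\otimes N}$-probability at least $1-2\epsilon$,*
$$\hat\rho R\le\min_{0<\lambda\le n}\Big\{\nu_{\lambda/\sqrt e}R+C\,\frac{\Psi(\lambda)+\log(2\epsilon^{-1})}{\lambda}\Big\}.$$

*Proof.* See Section 6.2. □

*Remark 3.1.* By Jensen's inequality, the constant in front of $\Psi$ can be moved inside the exponential. So Algorithm 3.1 satisfies (2.1) up to the values of the constants, and inherits the convergence rates deduced from it. Those rates which are already minimax optimal are of course not improved.

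*Remark 3.2.* The competitors in (3.1) use $n$ observations and not $N$. The remainder is negligible compared with $\Psi(\lambda)/\lambda$ as soon as $m/n\gg L(\lambda)/\Psi(\lambda)$. Hence, when $\Psi(\lambda)\gg L(\lambda)$, a small fraction of the sample suffices for tuning. Theorem 3.3 shows that some such sacrifice is unavoidable.

*Remark 3.3.* Ranking estimators by complexity and comparing them with empirical variance bounds is the principle of [2]. The form of our criterion is akin to the Goldenshluger–Lepski rule [6]. Controlling only the comparisons which involve the oracle is also familiar in ordered model selection [11]. The square root comes from the fact, proved in Sections 5 and 6.1, that all the dangerous competitors of $\rho_\lambda$ lie in one Kullback-Leibler neighbourhood of $\nu_\lambda$. We have optimized neither the constants nor the number $O(n^4)$ of indices, and we do not treat the transductive setting.

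### 3.2. An example

Take $m=n$ large, $\mathcal X=\{1,2,3\}$, $\mathcal Y=\{-1,+1\}$, and let $\mathcal F$ contain all eight functions. Under $\pi$, the three values $f(x)$ are independent. The parameters are as follows.

| $x$ | $\mathbb P(X=x)$ | $\mathbb E(Y\mid X=x)$ | prior log-odds of $f(x)=+1$ |
|---|---|---|---|
| 1 | $n^{-1/2}$ | $1$ | $-n^{1/4}$ |
| 2 | $n^{-1/4}$ | $0$ | $0$ |
| 3 | the remaining mass | $n^{-1/2}$ | $100\sqrt n$ |

Let $T_x\triangleq\frac1n\sum_{i\le n}Y_i\mathbb 1_{X_i=x}$, and define $T'_x$ likewise on the second sample. The distributions $\rho_\lambda$ and $\nu_\lambda$ are products, with log-odds shifted by $\lambda T_x$ and $\lambda\mathbb ET_x$ respectively.

- *The bound (2.1) exceeds $\min R$ by at least $cn^{-1/2}$.* If $\lambda_j\le n^{3/4}$, then $\nu_{\lambda_{j-1}}$ errs at the point 1 with probability at least $1/2$. Otherwise, Jensen's inequality and the disagreement at the point 2 show that the second term is at least $c\lambda_jn^{-5/4}\ge cn^{-1/2}$.

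- *The minimizer of $\rho_\mu r'$ over $\mu\in[0;n]$ has excess risk at least $cn^{-1/2}$ with probability at least $c$.* By the central limit theorem, with probability at least $c$ we have $T_3\le-200n^{-1/2}$, $T'_3\le-20n^{-1/2}$ and $|T'_1|+|T'_2|\le2n^{-1/2}$. Up to a constant, $\rho_\mu r'=\sum_xT'_x\,\rho_\mu\{f(x)=-1\}$. On this event $\rho_n\{f(3)=-1\}\ge0.9$, so the minimizer predicts $-1$ at the point 3 with probability at least $0.8$.

- *Algorithm 3.1 with $\epsilon=1/n$ has excess risk at most $Cn^{-5/8}\sqrt{\log n}$ with probability tending to one.* Take $\lambda=4n^{3/4}$. The three points contribute at most $80$, $80n^{1/4}$ and $1$ to $\Psi(\lambda)$. With probability tending to one, $T_1\ge\frac12n^{-1/2}$ and $T_3\ge-n^{-1/4}$, and then the excess risk of $\rho_\lambda$ is at most $\exp(-n^{1/4})$. The claim follows from (3.1).

### 3.3. Optimality of the remainder

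The next result applies to all estimators. They may use the $N$ observations in any way and return classifiers outside the model. We also allow $m=0$, in which case $\theta=+\infty$.

**Theorem 3.3.** *There are universal constants $c\in\,]0;1[$ and $C$ with the following property. Let $0\le m\le n$, $0<\lambda\le n$, $C\le\psi\le5\lambda^2/n$ and $e^{-\psi}\le\epsilon\le c$. Define*
$$D\triangleq\begin{cases}\psi\wedge\sqrt{\theta\psi\log(\psi\epsilon^{-1})}&\text{if }\epsilon\le1/\psi,\\ \sqrt{\psi\log(\psi\epsilon^{-1})}&\text{if }\epsilon>1/\psi.\end{cases}$$
*There exist a finite binary classification model, a prior, and a finite set $\mathcal P$ of distributions, each satisfying $\max_{\mu\le\lambda}\Psi(\mu)\le\psi$, such that for any randomized estimator $\hat\rho$, some $\mathbb P\in\mathcal P$ satisfies*
$$\mathbb P^{\otimes N}\Big(\hat\rho R>\min_{c\lambda\le\mu\le\lambda}\rho_\mu R+\frac{cD}{\lambda}\Big)>\epsilon.$$

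*Proof.* See Section 6.3. □

*Remark 3.4.* The condition $\psi\le5\lambda^2/n$ is harmless, since $\Psi(\lambda)$ never exceeds this value. Within the range of Theorem 3.3, the remainder of (3.1) is therefore optimal up to a constant, logarithm included, in two situations:

- for an even split;
- for any split, when $\epsilon\le1/\psi$ and $\theta\log(\psi\epsilon^{-1})\le\psi$.

We make no optimality claim in the other cases. For $m=0$ and $\epsilon\le1/\psi$, the theorem says that competing with the Gibbs estimators of the whole sample costs the full order $\psi/\lambda$.

## 4. Comparison with a fixed estimator on the second sample

Let $\bar S(a,b)\triangleq\sqrt{2L_{a,b}\,\mathbb P(\ell_a-\ell_b)^2/m}+4L_{a,b}/m$. For $a\in\mathcal A$, introduce the event
$$\Omega_a\triangleq\Big\{\text{for all }b\in\mathcal A,\quad |R_b-R_a-r'_b+r'_a|\le S(a,b)\le\bar S(a,b)\Big\}.$$

**Lemma 4.1.** *For any $a\in\mathcal A$, the conditional probability of $\Omega_a$ given the first sample is at least $1-\epsilon/2$.*

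*Proof.* Fix $b$, and let $U=\ell_a-\ell_b$, $v=\mathbb PU^2$, $\hat v=\bar{\mathbb P}'U^2$ and $x=L_{a,b}$. Apply (1.2) to $U$, $-U$ and $U^2$ with $B=1$, and to $-U^2$ with $B=0$. As $\mathbb PU^4\le v$, with probability at least $1-4e^{-x}$ we have
$$|\bar{\mathbb P}'U-\mathbb PU|\le\sqrt{\frac{2xv}{m}}+\frac{x}{3m},\qquad \sqrt{\hat v}\le\sqrt v+\sqrt{\frac{x}{2m}},\qquad \sqrt v\le\sqrt{\hat v}+\sqrt{\frac{2x}{m}}.$$
These give the two inequalities required for $b$.

If $w_{a,b}<i$ for an integer $i\ge1$, then $|j_b-j_a|<i$ and $(j_b-t_b)^3<i^3$. At most $2i^4$ indices $b$ satisfy these conditions. Hence
$$\sum_b4e^{-L_{a,b}}\le4\epsilon\sum_{i\ge1}\frac{2i^4}{(i+3)^7}\le8\epsilon\sum_{i\ge4}i^{-3}\le\frac\epsilon2.\qquad\square$$

**Lemma 4.2.** *On $\Omega_a$, we have*
$$R_{\hat a}-R_a\le2\max_{b:\,j_b\le j_a}\big\{3\bar S(a,b)-(R_b-R_a)\big\}.$$

*Proof.* Let $\delta=r'_{\hat a}-r'_a$ and $S=S(a,\hat a)=S(\hat a,a)$. By definition of $\hat a$, we have $\delta+\operatorname{pen}(\hat a)\le\operatorname{pen}(a)$. Penalties are nonnegative, so $\delta\le\operatorname{pen}(a)$.

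- If $j_{\hat a}\ge j_a$, then $\operatorname{pen}(\hat a)\ge\delta+2S$, and so $\delta+S\le\operatorname{pen}(a)/2$.
- If $j_{\hat a}<j_a$, then $2S\le\operatorname{pen}(a)+\delta\le2\operatorname{pen}(a)$, and so $\delta+S\le2\operatorname{pen}(a)$.

On $\Omega_a$ we get $R_{\hat a}-R_a\le\delta+S\le2\operatorname{pen}(a)$. On this event, each term in the maximum defining $\operatorname{pen}(a)$ is at most $R_a-R_b+3\bar S(a,b)$. □

The indices of level higher than $j_a$ do not appear in this bound. This is what separates the algorithm from the plain hold-out.

## 5. Some properties of the Gibbs path

Throughout this section, $\lambda\in\,]0;n]$ is fixed and $\nu\triangleq\nu_\lambda$. The function $W\triangleq\log(d\rho_\lambda/d\nu)$ differs from $\lambda(R-r)$ by a constant. Define the random quantity
$$k=k(\lambda)\triangleq\log\nu e^{2W}+\log\nu e^{-2W}=\log\iint e^{2\lambda[(R-r)(f)-(R-r)(g)]}\,\nu(df)\,\nu(dg).$$
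We have $k\le4\lambda$. Since $\nu e^W=1$, both terms in the sum defining $k$ are nonnegative by Jensen's inequality. It follows that
$$\rho_\lambda e^W\le e^k,\qquad\rho_\lambda e^{-W}=1,\qquad\rho_\lambda e^{-2W}\le e^{k/2},\qquad K(\rho_\lambda,\nu)=\rho_\lambda W\le k. \tag{5.1}$$

### 5.1. Localization

The first lemma is the standard exponential moment computation behind localized bounds [2, 5].

**Lemma 5.1.** *We have $\mathbb Ee^{k(\lambda)}\le e^{\Psi(\lambda)}$.*

*Proof.* Fix $f,g$ and let $U=\mathbb 1_{Y\ne g(X)}-\mathbb 1_{Y\ne f(X)}$, so that $\mathbb PU^2\le\mathbb P_{f,g}$. For $x\le2$ we have $e^x\le1+x+\frac54x^2$. With $s=2\lambda/n\le2$, this gives $\mathbb Pe^{s(U-\mathbb PU)}\le\exp(\frac54s^2\mathbb P_{f,g})$. Raise this to the power $n$ and integrate with respect to $\nu\otimes\nu$. □

For any $\rho$ with $K(\rho,\pi)<\infty$, we have $K(\rho,\nu)=K(\rho,\pi)+\lambda\rho R+\log\pi e^{-\lambda R}$. Subtracting the same identity for $\rho_\lambda$ and using (5.1), we get
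$$K(\rho,\nu)\le k+K(\rho,\pi)-H(\lambda)+\lambda(\rho R-\rho_\lambda R). \tag{5.2}$$
Thus a distribution which has neither much more entropy nor much more risk than $\rho_\lambda$ is close to $\nu$. Closeness to $\nu$ controls the variance, because Jensen's inequality and (1.1) give
$$\frac{5\lambda^2}{n}\mathbb P(\ell_a-\ell_b)^2\le\frac{5\lambda^2}{n}(\rho_{\lambda_a}\otimes\rho_{\lambda_b})\mathbb P_{\cdot,\cdot}\le K(\rho_{\lambda_a},\nu)+K(\rho_{\lambda_b},\nu)+\Psi(\lambda). \tag{5.3}$$

### 5.2. Discretization

The next lemma shows that the mesh needed on the entropy scale depends only on $k$, and not on the sample size.

**Lemma 5.2.** *Let $0\le\mu\le\lambda$ satisfy $\rho_\mu R\le\rho_\lambda R$. Let $\mu'\ge\mu$ satisfy $H(\mu')\le H(\mu)+(k+1)^{-2}$. Then $\rho_{\mu'}R\le\rho_\mu R+7/\lambda$.*

*Proof.* Put $\delta=(k+1)^{-2}$. We have
$$K(\rho_{\mu'},\rho_\mu)=H(\mu')-H(\mu)+\mu(\rho_{\mu'}r-\rho_\mu r)\le\delta.$$
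By Pinsker's inequality, the total variation distance $\eta$ between $\rho_\mu$ and $\rho_{\mu'}$ is at most $\sqrt{\delta/2}$. We may assume $\eta>0$, so that $\mu'>\mu$.

The log-densities $g$ and $g'$ of $\rho_\mu$ and $\rho_{\mu'}$ with respect to $\rho_\lambda$ are affine in $r$, with different slopes. So for some reals $g_0$ and $r_0$,
$$g=g_0+(\lambda-\mu)(r-r_0),\qquad g'=g_0+(\lambda-\mu')(r-r_0).$$
Write the Jordan decomposition as $\rho_{\mu'}-\rho_\mu=\eta(\rho^+-\rho^-)$. The probability distributions $\rho^+$ and $\rho^-$ are carried by $\{r<r_0\}$ and $\{r>r_0\}$ respectively, and they satisfy $\eta\rho^+\le\rho_{\mu'}$ and $\eta\rho^-\le\rho_\mu$.

• *The constant $g_0$.* Since $\rho_\mu(g-g')=K(\rho_\mu,\rho_{\mu'})\ge0$, we have $\rho_\mu r\ge r_0$. Hence $g_0\le\rho_\mu g=K(\rho_\mu,\rho_\lambda)$. By (5.2), $K(\rho_\mu,\nu)\le k$. Applying (1.1) to $-2W$ and using (5.1), we obtain
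$$K(\rho_\mu,\rho_\lambda)=K(\rho_\mu,\nu)-\rho_\mu W\le k+\tfrac12K(\rho_\mu,\rho_\lambda)+\tfrac k4.$$
Therefore $g_0\le3k$.

• *The negative part.* The density of $\rho^-$ with respect to $\rho_\lambda$ is at most $\eta^{-1}e^{g_0+\lambda(r-r_0)}$. By Jensen's inequality and $\rho_\lambda e^{-W}=1$,
$$-\rho^-[W+\lambda(r-r_0)]\le\log\rho^-e^{-W-\lambda(r-r_0)}\le g_0+\log(\eta^{-1}).$$

• *The positive part.* On $\{r<r_0\}$ we have $g\le g_0$, so
$$K(\rho^+,\rho_\lambda)\le\log(\eta^{-1})+g_0+\rho^+(g'-g).$$
Moreover,
$$\eta\rho^+(g'-g)\le\rho_{\mu'}(g'-g)_+=K(\rho_{\mu'},\rho_\mu)+\rho_{\mu'}(g-g')_+\le\delta+\rho_{\mu'}(e^{g-g'}-1)_+=\delta+\eta.$$
By (1.1) and (5.1), we get
$$\rho^+[W+\lambda(r-r_0)]\le\rho^+W\le k+\log(\eta^{-1})+g_0+1+\delta/\eta.$$

Since $\lambda R$ and $W+\lambda(r-r_0)$ differ by a constant, the three bounds yield
$$\lambda(\rho_{\mu'}R-\rho_\mu R)\le\eta(7k+1)+2\eta\log(\eta^{-1})+\delta\le\frac7{\sqrt2}+\frac2e+1\le7.\qquad\square$$

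## 6. Proofs

### 6.1. Proof of Theorem 3.1

Let $R^\star(\lambda)\triangleq\min_{0\le\mu\le\lambda}\rho_\mu R$. For $u\ge0$, define the increasing functions
$$L_u\triangleq\log[(u+3\theta)\epsilon^{-1}],\qquad\tau_u\triangleq\theta L_u,\qquad F(u)\triangleq\sqrt{\tau_u(u+\tau_u)}.$$
Note that $\tau_u\ge L_u\ge\log3>1$. We will need the two inequalities
$$F(u)\le(1+u)F(0),\qquad F(2u+3L_u)\le5F(u). \tag{6.1}$$
The first follows from $F(u)\le\tau_u+u/2$, $\tau_u\le\tau_0+u/3$ and $F(0)=\tau_0\ge1$. For the second, put $u'=2u+3L_u$. Then $u'+3\theta\le3L_u(u+3\theta)$, whence $\tau_{u'}\le3\tau_u$ and $u'+\tau_{u'}\le6(u+\tau_u)$.

#### 6.1.1. A single temperature

**Lemma 6.1.** *There is a universal constant $C_1$ such that, for any $\lambda\in\,]0;n]$, one can find an index $a$, determined by $\lambda$, $\mathbb P$ and the first sample, for which on $\Omega_a$*
$$\hat\rho R\le R^\star(\lambda)+C_1F\big(\Psi(\lambda)+k(\lambda)\big)/\lambda.$$

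*Proof.* Write $\Psi=\Psi(\lambda)$ and $k=k(\lambda)$, and let $j=\lceil H(\lambda)+k\rceil+1\le6n$. Let $\mu$ achieve $R^\star(\lambda)$, and set $x=j-H(\mu)\ge k+1$. The number $t=j-\lfloor x^3\rfloor^{1/3}$ satisfies
$$H(\mu)\le t\le H(\mu)+x^{-2}.$$
So $(j,t)\in\mathcal A$, and Lemma 5.2 applies with $\mu'=\lambda_{(j,t)}$. Let $a$ minimize $R_b$ among the indices $b$ of level at most $j$. We obtain
$$R_a\le R^\star(\lambda)+7/\lambda\le\rho_\lambda R+7/\lambda. \tag{6.2}$$

Take any $b$ with $j_b\le j$, and let $y=\lambda(R_b-R_a)\ge0$. Inequalities (5.2) and (6.2), together with $H(\lambda_b)\le t_b$ and $j\le H(\lambda)+k+2$, give
$$K(\rho_{\lambda_b},\nu_\lambda)+(j-t_b)\le2k+9+y.$$
Both terms on the left are nonnegative, and the same inequality holds for $a$ with $y=0$. With (5.3), we deduce
$$w_{a,b}\le2k+9+y,\qquad\frac{5\lambda^2}{n}\mathbb P(\ell_a-\ell_b)^2\le\Psi+4k+18+y. \tag{6.3}$$

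Put $u=\Psi+k$, $G=u+\tau_u$ and $z=1+y/G$. By (6.3),
$$4+w_{a,b}\le13Gz,\qquad\frac{5\lambda^2}{n}\mathbb P(\ell_a-\ell_b)^2\le18Gz.$$
Since $G\le(u+3\theta)L_u$, we have $\log(G\epsilon^{-1})\le2L_u$, and so
$$L_{a,b}\le7(\log13+2L_u+\log z)\le CL_u\sqrt z.$$
Using $\lambda/m\le\theta$ and $\tau_u\le F(u)=\sqrt{\tau_uG}\le G$, we get
$$3\lambda\bar S(a,b)\le C\big(\sqrt{\tau_uG}\,z^{3/4}+\tau_uz^{1/2}\big)\le CF(u)\Big(1+\frac{y}{F(u)}\Big)^{3/4}.$$
Consequently
$$3\lambda\bar S(a,b)-y\le F(u)\sup_{s\ge0}\big\{C(1+s)^{3/4}-s\big\},$$
and the supremum is a finite universal constant. Lemma 4.2, Inequality (6.2) and $F(u)\ge1$ complete the proof. □

#### 6.1.2. All temperatures

The deterministic function $\varphi(\lambda)\triangleq F(\Psi(\lambda))/\lambda$ is continuous on $]0;n]$ and tends to infinity at $0$. Let $\varphi_0>0$ be its minimum. Define
$$\beta_i\triangleq\max\{\lambda\in\,]0;n]:\varphi(\lambda)\le2^i\varphi_0\},\qquad i=0,\dots,i^*,$$
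where $i^*$ is the first integer for which this maximum equals $n$.

• For any $\lambda\in\,]0;n]$, there is $i\le i^*$ such that
$$\lambda\le\beta_i\quad\text{and}\quad\varphi(\beta_i)\le2\varphi(\lambda). \tag{6.4}$$
Indeed, take the smallest $i\ge0$ with $\varphi(\lambda)\le2^i\varphi_0$, or $i^*$ if this integer exceeds $i^*$.

• For any $i\le i^*$, we have $\varphi(\beta_i)\ge2^{i-1}\varphi_0$. This is clear for $i=0$. For $0<i<i^*$, continuity gives $\varphi(\beta_i)=2^i\varphi_0$. For $i=i^*>0$, it follows from $\beta_{i^*-1}<n$. As $\beta_i\ge\beta_0$ and $\varphi(\beta_0)=\varphi_0$, we obtain $F(\Psi(\beta_i))\ge2^{i-1}F(0)$. By (6.1),
$$2^{i-1}\le1+\Psi(\beta_i).$$

• By Lemma 5.1 and Markov's inequality, with probability at least $1-\epsilon/2$, for all $i\le i^*$,
$$k(\beta_i)\le\Psi(\beta_i)+\log(2^{i+2}\epsilon^{-1})\le\Psi(\beta_i)+\log\big\{8[1+\Psi(\beta_i)]\epsilon^{-1}\big\}\le\Psi(\beta_i)+3L(\beta_i).$$
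On this event, (6.1) gives $F\big(\Psi(\beta_i)+k(\beta_i)\big)/\beta_i\le5\varphi(\beta_i)$.

Now choose $i$ minimizing $R^\star(\beta_i)+5C_1\varphi(\beta_i)$, and let $a$ be the index which Lemma 6.1 associates with $\beta_i$. This index does not depend on the second sample, so $\Omega_a$ has probability at least $1-\epsilon/2$ by Lemma 4.1. On the intersection of the two events, by (6.4) and since $R^\star$ is nonincreasing,
$$\hat\rho R\le\min_{i\le i^*}\big\{R^\star(\beta_i)+5C_1\varphi(\beta_i)\big\}\le\inf_{0<\lambda\le n}\big\{R^\star(\lambda)+10C_1\varphi(\lambda)\big\}.$$
As $F(u)\le\sqrt{\tau_uu}+\tau_u$, this is (3.1). □

### 6.2. Proof of Corollary 3.2

Let $\xi=e^{-1/2}$. As in [2, Theorem 6.4], Jensen's inequality gives
$$K(\rho_\lambda,\nu_\lambda)=K(\rho_\lambda,\nu_{\xi\lambda})+(1-\xi)\lambda\rho_\lambda R+\log\nu_{\xi\lambda}e^{-(1-\xi)\lambda R}\ge(1-\xi)\lambda(\rho_\lambda R-\nu_{\xi\lambda}R).$$
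For a fixed $\lambda$, (5.1) and Lemma 5.1 show that the left-hand side is at most $\Psi(\lambda)+\log(\epsilon^{-1})$ with probability at least $1-\epsilon$. Here $\theta\le2$ and $L(\lambda)\le\Psi(\lambda)+\log(6\epsilon^{-1})$, so the remainder in (3.1) is at most $C[\Psi(\lambda)+\log(2\epsilon^{-1})]/\lambda$. This proves the announced bound for each fixed $\lambda$, with probability at least $1-2\epsilon$. The bound is deterministic, so we may apply it at its minimizer. □

### 6.3. Proof of Theorem 3.3

The labels are $\pm1$. Throughout, "$\psi$ large" means larger than a universal constant. The excess risk is measured from the Bayes risk. We use the same symbol for a distribution and its $N$-fold product.

Both constructions use a *block* of mass $v$ with biases $(h_i)$. Conditionally on an observation falling in the block, $Y$ is uniform and $X=(Y\sigma_i)_i$ lies in a discrete cube. Here the signs $\sigma_i$ have means $h_i$ and are independent of each other and of $Y$. Thus $(X,Y)$ has density $\prod_i(1+h_iyx_i)$ with respect to the uniform distribution.

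Let $\mathbb U$ be the uniform distribution on the cube. When at most two biases are nonzero, the contribution of the block to the risk of a classifier $g$ is
$$\frac v2\Big(1-\mathbb U\Big[g(x)\sum_ih_ix_i\Big]\Big). \tag{6.5}$$
Let $A_i$ be the sum of the signs $\sigma_i$ over the observations of the first sample which fall in the block. For a function equal to $x_i$ on the block, the contribution of the block to $r$ is $-A_i/(2n)$, up to a term independent of $i$.

In each construction, the unused mass is put on one extra point, where $Y=1$ and all the functions of the model equal $1$. This mass will be at least $1-n\psi/(5\lambda^2)$, which ensures $\Psi(\mu)\le\psi$ for all $\mu\le\lambda$.

#### 6.3.1. The case $\epsilon\le1/\psi$

We hide one good function among many. Their number is tuned so that the Gibbs estimator sometimes finds the good one, while the data cannot confirm that it is good. The argument borrows from random coding near capacity (see for instance [10]).

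Let $\alpha=10^{-5}$ and $s=\log(\epsilon^{-1})\in[\log\psi;\psi]$, and set
$$I=\alpha(\psi\wedge\theta s),\qquad v=\frac{n\psi}{5\lambda^2},\qquad h=\sqrt{\frac{I}{nv}},\qquad\Delta=vh=\frac{\sqrt{\psi I/5}}{\lambda}.$$
Then $\alpha s\le I\le\alpha\psi$, $mvh^2\le\alpha s$, $h\le\sqrt{5\alpha}\,\lambda/n$ and $\Delta\ge cD/\lambda$.

The block has coordinates $0,\dots,M$, where $M$ is chosen below. The model consists of the functions $f_i$ equal to $x_i$ on the block. The prior satisfies $\pi(f_i)=e^{-\Gamma}\pi(f_0)$ for $i\ge1$, where $\Gamma=\lambda\Delta/16\ge6I$.

Under $\mathbb P_0$, the only nonzero bias is $h_0=h/2$. Under $\mathbb P_j$, for $1\le j\le M$, we have in addition $h_j=h$. Let $\mathcal E_j$ denote the excess risk under $\mathbb P_j$. By (6.5), for $0\le j\le M$, we have $\mathcal E_j(f_j)=0$, $\mathcal E_j(f_i)\le\Delta/2$, and $\mathcal E_j(g)\ge\frac\Delta2\mathbb U(g\ne x_j)$ for any classifier $g$. In particular,
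$$\mathcal E_0(g)+\mathcal E_j(g)\ge\Delta/4\qquad(j\ge1). \tag{6.6}$$

• *Choice of $M$.* Let $\Lambda_j$ and $\Lambda'_j$ be the log-likelihood ratios of $\mathbb P_j$ to $\mathbb P_0$ on the two samples. An observation contributes $\log(1+h\sigma_j)$ if it falls in the block, and $0$ otherwise. Under $\mathbb P_j$, this contribution has mean in $[vh^2/2;vh^2]$ and second moment at most $4vh^2$. Also, $A_j-A_0$ has mean $n\Delta/2$ and variance at most $4nv$. By Chebyshev's inequality, the three conditions
$$|\Lambda_j-\mathbb E\Lambda_j|\le4\sqrt I,\qquad\Lambda'_j\le2\alpha s,\qquad A_j-A_0\ge n\Delta/4$$
fail with probabilities at most $1/4$, $4/(\alpha s)$ and $64/I$. For $\psi$ large, they hold together with probability at least $1/2$.

Cover the range allowed by the first condition with at most $9\sqrt I$ intervals of length one. We find $t\in[I/4;2I]$ such that the event
$$E_j\triangleq\{t\le\Lambda_j\le t+1,\ \Lambda'_j\le2\alpha s,\ A_j-A_0\ge n\Delta/4\}$$
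has $\mathbb P_j$-probability at least $1/(18\sqrt I)$. The law of $(\Lambda_j,\Lambda'_j,A_j-A_0)$ under $\mathbb P_j$ depends on neither $j$ nor $M$. So we may fix $t$ first, and then take $M=\lfloor e^t/100\rfloor\ge e^t/200$.

• *The Gibbs estimator under $\mathbb P_j$, $j\ge1$.* Condition on which observations fall in the block and on their signs $\sigma_0,\sigma_j$. Then $e^{\Lambda_i}$ has mean one for each $i\notin\{0,j\}$. By Markov's inequality, the event
$$G_j\triangleq E_j\cap\Big\{\sum_{i\notin\{0,j\}}e^{\Lambda_i}\le2M\Big\}$$
satisfies $\mathbb P_j(G_j)\ge1/(36\sqrt I)\ge2\sqrt\epsilon$, where we used $I\le\alpha\psi\le\alpha/\epsilon$.

On $G_j$ we have $\sum_{i\notin\{0,j\}}e^{\Lambda_i-\Lambda_j}\le1/50$. In particular, the events $G_j$ are disjoint. Since $\Lambda_i-\Lambda_j=(A_i-A_j)\operatorname{artanh}h$ and $\operatorname{artanh}h\le2h\le\lambda/(2n)$, on $G_j$ we obtain, for $\psi$ large,
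$$\sum_{i\ne j}\frac{\rho_\lambda(f_i)}{\rho_\lambda(f_j)}\le\frac1{50}+e^{\Gamma-\lambda\Delta/8}=\frac1{50}+e^{-\Gamma}\le\frac1{25}.$$
Hence $\rho_\lambda\mathcal E_j\le\Delta/50$ on $G_j$.

• *The Gibbs estimator under $\mathbb P_0$.* With $u=h/2$ and $i\ge1$, we have
$$\mathbb Ee^{u(\sigma_i-\sigma_0)}=\cosh u\,(\cosh u-u\sinh u)\le1,$$
because $\tanh u\le u$. Hence $\mathbb Ee^{u(A_i-A_0)}\le1$. So with probability at least $1-\epsilon$,
$$\max_{i\ge1}(A_i-A_0)\le\frac2h(\log M+s)\le\frac{4I}{\alpha h}=\frac{4n\Delta}{\alpha}.$$
For $\mu=\alpha\lambda/64$, this gives $\sum_{i\ge1}\rho_\mu(f_i)\le Me^{-\Gamma/2}\le e^{-I}$. Hence $\rho_\mu\mathcal E_0\le\Delta/50$ for $\psi$ large.

• *Conclusion.* Suppose that under each of $\mathbb P_0,\dots,\mathbb P_M$, with probability at least $1-\epsilon$,
$$\hat\rho R\le\min_{\alpha\lambda/64\le\mu\le\lambda}\rho_\mu R+\Delta/10.$$
Let $T\triangleq\{\hat\rho\mathcal E_0\ge\Delta/8\}$. Since $\frac1{10}+\frac1{50}<\frac18$, we have $\mathbb P_0(T)\le2\epsilon$. For the same reason and by (6.6), $\mathbb P_j(T\cap G_j)\ge2\sqrt\epsilon-\epsilon\ge\sqrt\epsilon$. On $G_j$, the likelihood ratio of the whole sample is at most $e^{t+1+2\alpha s}\le200eM\epsilon^{-2\alpha}$. Therefore
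$$2\epsilon\ge\sum_{j=1}^M\mathbb P_0(T\cap G_j)\ge\frac{\epsilon^{1/2+2\alpha}}{200e}.$$
As $\epsilon\le1/\psi$, this is false for $\psi$ large.

#### 6.3.2. The case $\epsilon>1/\psi$

Here $D\le\sqrt{2\psi\log\psi}$. We make the Gibbs path visit many different candidates between $\lambda/2$ and $\lambda$. Set
$$J=\lfloor\psi^{1/6}\rfloor,\quad I=\tfrac14\log J,\quad v=\frac{n\psi}{10\lambda^2},\quad h=\sqrt{\frac I{nv}},\quad\Delta=vh=\frac{\sqrt{\psi I/10}}{\lambda}.$$
For $\psi$ large, $h\le1/2$ and $\Delta\ge cD/\lambda$.

The coordinates of the block are indexed by $\mathbb Z/J\mathbb Z$. Under $\mathbb P_j$, the only nonzero bias is $h_j=h$. We add $d=\lfloor\psi/10\rfloor$ points $u_1,\dots,u_d$, each of mass $n/\lambda^2$, at which the label is a fair sign. Their total mass is at most $v$.

For $\omega\in\{0,1\}^d$, let $|\omega|=\sum_l\omega_l$ and $i(\omega)=\lfloor|\omega|/b\rfloor\bmod J$, where $b>0$ is chosen below. The function $f_\omega$ equals $2\omega_l-1$ at $u_l$, and $x_{i(\omega)}$ on the block. Its prior weight is proportional to $e^{-|\omega|}$. By (6.5), the excess risk of any $g$ under $\mathbb P_j$ is at least $\Delta\,\mathbb U(g\ne x_j)$, with equality for the functions of the model.

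• *The path moves.* Let $B_l$ be the sum of the labels observed at $u_l$ in the first sample, and let $\phi(z)=1/(1+e^{1-z})$. Then
$$\rho_\mu(f_\omega)\propto\bar\rho_\mu(\omega)\exp\Big(\frac{\mu A_{i(\omega)}}{2n}\Big), \tag{6.7}$$
where under $\bar\rho_\mu$ the $\omega_l$ are independent with means $\phi(\mu B_l/n)$. Put $q(\mu)=\bar\rho_\mu|\omega|$.

The variable $Z=\lambda B_l/n$ is symmetric, with $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3+\lambda^2/n^2\le4$. By the Paley–Zygmund and Chebyshev inequalities, $1/2\le|Z|\le4$ with probability at least $9/64-1/16>0$. The even part of $\phi$ is
$$\frac12-\frac{\sinh1}{2(\cosh1+\cosh z)},$$
which is strictly increasing in $|z|$. Hence $\mathbb E[q(\lambda)-q(\lambda/2)]\ge2\gamma d$ for a universal $\gamma>0$. Since $q(\lambda)-q(\lambda/2)\le d$, with probability at least $\gamma$ we have
$$q(\lambda)-q(\lambda/2)\ge\gamma d. \tag{6.8}$$

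• *The path meets the good candidate.* Take $b=\gamma d/J$ and fix $j$. Under (6.8), by continuity, there is $\mu\in[\lambda/2;\lambda]$ such that $q(\mu)=(i+\frac12)b$ for an integer $i\equiv j \pmod J$. Hoeffding's inequality gives
$$\bar\rho_\mu\{i(\omega)\ne j\}\le2e^{-b^2/(2d)}\le2e^{-c\psi^{2/3}}.$$
Under $\mathbb P_j$, we have $\mathbb E\sum_i(\lambda A_i/n)^2\le\frac\psi{10}(J+I)\le\psi J$. So with probability at least $1-\gamma/4$,
$$\max_i|\lambda A_i/n|\le2\sqrt{\psi J/\gamma}\le C\psi^{7/12}.$$
When both events occur, (6.7) yields, for $\psi$ large,
$$\rho_\mu\{i(\omega)\ne j\}\le2\exp\big(C\psi^{7/12}-c\psi^{2/3}\big)\le1/10.$$
Thus, with $\mathbb P_j$-probability at least $3\gamma/4$, some $\rho_\mu$ with $\mu\in[\lambda/2;\lambda]$ has excess risk at most $\Delta/20$.

• *No estimator identifies it.* The events $T_j\triangleq\{\int\mathbb U(g\ne x_j)\,\hat\rho(dg)<1/4\}$ are disjoint, because $\mathbb U(x_i\ne x_j)=1/2$ for $i\ne j$. Let $\mathbb Q$ be the distribution with all biases equal to zero, and choose $j$ with $\mathbb Q(T_j)\le1/J$. Under $\mathbb Q$, the likelihood ratio of $\mathbb P_j$ on the whole sample has second moment $(1+vh^2)^N\le e^{2I}=\sqrt J$. The Cauchy–Schwarz inequality gives $\mathbb P_j(T_j)\le J^{-1/4}\le\gamma/4$ for $\psi$ large.

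Outside $T_j$, the excess risk of $\hat\rho$ is at least $\Delta/4$. Hence, with $\mathbb P_j$-probability at least $\gamma/2$,
$$\hat\rho R\ge\min_{\lambda/2\le\mu\le\lambda}\rho_\mu R+\Delta/5.$$
Taking the constant $c$ of the theorem small enough, in particular smaller than $\gamma/2$ and $\alpha/64$, completes the proof. □
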